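\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theoremA}{Theorem A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[A sharp inequality for the density of eigenvalues]
{A sharp inequality for the density of eigenvalues under perturbation of the weight in unitary ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We compare the densities of eigenvalues of two unitary ensembles whose weights are arbitrary measures on the line with finite moments. First we bound the difference of their Stieltjes transforms, with best possible constants, in terms of the generalized eigenvalues of the two moment matrices (see Theorem 1.1). Then we turn to weights with regularly varying recurrence coefficients, whose limiting density was shown by Liu, Wang and Yan to be invariant under multiplication by the square of a polynomial. We prove the invariance, with a rate, for entire and measurable factors under a growth condition which is optimal when the index of variation is positive (see Theorem 1.3). Finally, among all measures dominating such a weight, we characterize those having the same limiting density (see Theorem 1.4).
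\end{abstract}

\maketitle

\section{Introduction and main results}

Since Wigner's discovery of the semicircle law, the first question asked about a random matrix model has been the global distribution of its eigenvalues. For unitary invariant ensembles the answer depends on the weight, in contrast with the local statistics (see [Me] and [PS] for general accounts). It is therefore natural to ask how far the weight can be changed before the density of eigenvalues changes.

By a \emph{weight} we mean a positive Borel measure $\mu$ on $\R$ with infinite support and finite moments. The associated ensemble of order $N$ is the probability distribution
\begin{equation}\label{ens}
\frac{1}{Z_N}\prod_{1\le j<k\le N}(x_j-x_k)^2\,d\mu(x_1)\cdots d\mu(x_N).
\end{equation}
For $d\mu=e^{-V(x)}dx$ this is the law of the eigenvalues of a Hermitian matrix $A$ with density proportional to $\exp(-\operatorname{Tr}V(A))$. Discrete and singular weights are also allowed.

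Let $\cH_N$ be the space of complex polynomials of degree less than $N$, let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$, and let $p_0,p_1,\ldots$ be the orthonormal polynomials. The expected counting measure of the points in \eqref{ens} and its Stieltjes transform are
\begin{equation}\label{rho}
d\rho_N^\mu=K_N(x,x)\,d\mu=\sum_{j=0}^{N-1}p_j(x)^2\,d\mu,\qquad
G_N^\mu(z)=\int\frac{d\rho_N^\mu(x)}{x-z}.
\end{equation}
Any orthonormal basis of $\cH_N$ gives the same sum of squared moduli. For fixed $N$ these definitions only need $N$ points in the support.

Given a scale $c_N>0$, the \emph{scaled density} $\sigma_N$ is the image of $\rho_N^\mu/N$ under $x\mapsto x/c_N$, and $M_k^{(N)}$ is its $k$th moment. A hat marks the same objects for a second weight $\hmu$, always with the same $c_N$.

The polynomials satisfy
\begin{equation}\label{rec}
xp_n=a_{n+1}p_{n+1}+b_np_n+a_np_{n-1},\qquad p_{-1}=0,
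\end{equation}
with $a_n>0$ for $n\geq1$. We say that the recurrence coefficients are regularly varying if
\begin{equation}\label{rv}
\frac{a_n}{c_n}\to a>0,\qquad \frac{b_n}{c_n}\to b\in\R,\qquad c_n=n^\lambda L(n),
\end{equation}
where $c_n$ is positive and non-decreasing, $\lambda\ge0$, and $L$ is slowly varying. In this case let $\sigma$ be the Nevai--Ullman measure, that is, the law of $\xi_1^\lambda(b+2a\cos\pi\xi_2)$ with $\xi_1,\xi_2$ independent and uniform on $[0,1]$. Its moments are denoted by $M_k$. Our starting point is the following result of Liu, Wang and Yan, which continues [WY].

\begin{theoremA}[{[LWY], Theorems 1.1, 1.4 and 1.5}]
Under \eqref{rv}, $M_k^{(N)}\to M_k$ for every $k$, and $\sigma_N\to\sigma$ weakly. The same limits hold for $d\hmu=p^2d\mu$, where $p$ is a fixed nonzero real polynomial.
\end{theoremA}

Let us review what else is known. The moments $M_k$ were found for the zeros of $p_n$ by Nevai and Dehesa [ND]; see also Van Assche [Va]. The first half of Theorem A has counterparts for general profiles of recurrence coefficients, due to Kuijlaars and Van Assche [KV] for zeros and to Hardy [Ha] for eigenvalues. Simon [Si1] proved that zeros and eigenvalues have the same weak limits for every compactly supported weight, and unbounded coefficients are studied in [Ha] and [\'ST]. Breuer and Duits [BD] showed that the eigenvalues concentrate around their mean density for every weight.

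As for the second half, invariance under much more general factors is classical when the weight is accessible to potential theory. This is so for the class of Erd\H{o}s and Tur\'an [ET], under the regularity criteria of Stahl and Totik [StT], and for Freud-type weights [SaT]. There one determines the limit for $\hmu$ from an equilibrium problem, using information on the size of the measure which is not part of \eqref{rv}. Comparison of two weights is also the basis of Lubinsky's approach to local universality [Lu], and relative asymptotics for rational factors on a half-line were recently studied in [FPQ]. To our knowledge, no estimate of the kind given below, valid for two arbitrary weights and every $N$, has appeared.

We measure the distance between two weights as follows. Let $H_N^\mu=(\int x^{j+k}d\mu)_{j,k=0}^{N-1}$, and let $e^{\theta_1}\le\cdots\le e^{\theta_N}$ be the roots of $\det(H_N^{\hmu}-tH_N^\mu)=0$. Thus the $e^{\theta_j}$ are the eigenvalues of the form $\|q\|_{\hmu}^2$ with respect to $\|q\|_\mu^2$ on $\cH_N$. Put
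\begin{equation}\label{Lam}
\Lambda_N=\Lambda_N(\mu,\hmu)=1+\sum_{j=1}^{N-1}\min\Big\{1,\frac{\theta_{j+1}-\theta_j}{2\pi}\Big\}.
\end{equation}

\begin{remark}\label{union}
The number $2\pi\Lambda_N$ is the length of $\bigcup_j[\theta_j-\pi,\theta_j+\pi]$, and $1\le\Lambda_N\le N$. A single $\theta_j$ contributes at most $1$ to $\Lambda_N$, however large it is.
\end{remark}

We now state the main results. Theorem 1.1 and Corollary 1.2, which do not assume \eqref{rv}, are proved in Section 2. In Section 3 we estimate norms of polynomials under \eqref{rv}. In Section 4 the two are combined to prove Theorems 1.3 and 1.4 and Corollary 1.5.

\begin{theorem}\label{T1}
Let $\mu$ and $\hmu$ be positive measures on $\R$ with finite moments, each having at least $N$ points in its support. Then
\begin{equation}\label{main}
\big|G_N^{\hmu}(z)-G_N^\mu(z)\big|\le\frac{\Lambda_N}{|\im z|},\qquad z\in\mathbb{C}\setminus\R,
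\end{equation}
and for every real $g\in C^2(\R)$ with compact support
\begin{equation}\label{test}
\Big|\int g\,d\rho_N^{\hmu}-\int g\,d\rho_N^\mu\Big|
\le\frac{\Lambda_N}{\pi}\Big(\|g'\|_1+2\sqrt{\|g\|_1\|g''\|_1}\Big),
\end{equation}
where $\|\cdot\|_1$ is the norm of $L^1(dx)$. As a statement for all $N$, $\mu$ and $\hmu$, \eqref{main} becomes false if its right side is multiplied by a constant less than $1$, or if $2\pi$ in \eqref{Lam} is replaced by a larger constant.
\end{theorem}

\begin{remark}\label{scale}
The right side of \eqref{test} is unchanged by translations and dilations of $g$. So the same bound holds in every window, macroscopic or not. In particular, for any scale $c_N$, if $\sigma_N$ tends weakly to a probability measure and $\Lambda_N=o(N)$, then $\hat\sigma_N$ has the same limit. Here the measures may depend on $N$.
\end{remark}

\begin{remark}\label{gauss}
Let $\gamma$ be the Gauss quadrature measure of a weight $\mu$. It is carried by the zeros of $p_N$ and has the moments of $\mu$ up to order $2N-1$. Hence $\Lambda_N(\mu,\gamma)=1$, and the Lagrange basis shows that $\rho_N^\gamma$ is the counting measure of the zeros. Thus \eqref{main} contains the relation between zeros and eigenvalues in the form
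\begin{equation}\label{zeros}
\big|G_N^\mu(z)+p_N'(z)/p_N(z)\big|\le1/|\im z|.
\end{equation}
\end{remark}

One can bound $\Lambda_N$ without computing the $\theta_j$.

\begin{corollary}\label{C1}
Let $\mu,\hmu$ be weights, and let $h\,d\mu$ be the part of $\hmu$ absolutely continuous with respect to $\mu$. If $t\ge0$ and $\int K_N(x,x)\,d\hmu\le e^t$, then
\begin{equation}\label{ET}
\Lambda_N\le2+\frac t\pi+2\rho_N^\mu\big(\{h<e^{-t}\}\big).
\end{equation}
Consequently, if $\sigma_N$ tends weakly to a probability measure, then $\hat\sigma_N$ has the same limit provided that
\[
\int K_N(x,x)\,d\hmu\le e^{o(N)}\quad\text{and}\quad
\rho_N^\mu\big(\{h<e^{-\varepsilon N}\}\big)=o(N)\ \text{ for every }\varepsilon>0.
\]
\end{corollary}

If $\mu$ is the Chebyshev weight and $\hmu$ is carried by $[-1,1]$, these conditions hold when $h>0$ almost everywhere. So Corollary \ref{C1} extends the criterion of [ET] to an arbitrary reference weight.

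Next we return to \eqref{rv}. Let $\phi:[0,\infty)\to[1,\infty)$ be non-decreasing, with
\begin{equation}\label{phi}
\phi(Rc_N)=o(N)\qquad\text{for every }R>0.
\end{equation}
Let $p$ be a nonzero polynomial, $F$ an entire function and $u$ a positive Borel function such that
\begin{equation}\label{Fu}
F(0)=1,\qquad \log|F(z)|\le\phi(|z|)\ \ (z\in\mathbb{C}),\qquad|\log u(x)|\le\phi(|x|)\ \ (x\in\R).
\end{equation}

\begin{theorem}\label{T2}
Assume \eqref{rv}, \eqref{phi} and \eqref{Fu}. Then $d\hmu=|pF|^2u\,d\mu$ is a weight, and there is a constant $R_0$, depending only on $\mu$ and $(c_n)$, for which the following hold.
\begin{enumerate}
\item For every $k$,
\begin{equation}\label{rate}
\hat M_k^{(N)}-M_k^{(N)}=O\Big(\frac{\phi(R_0c_N)}{N}\Big).
\end{equation}
In particular $\hat M_k^{(N)}\to M_k$, and $\hat\sigma_N\to\sigma$ weakly.
\item If $u=1$, the invariance holds in total variation:
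\[
\|\hat\sigma_N-\sigma_N\|_{TV}=O\Big(\frac{\phi(R_0c_N)+\log N}{N}\Big).
\]
\item If $c_N\to\infty$, every finite positive measure which agrees with $\hmu$ outside a bounded interval is a weight, and its scaled densities tend to $\sigma$ weakly and in moments.
\end{enumerate}
\end{theorem}

The polynomial invariance in Theorem A is the case $F=u=\phi=1$ of (1). For perturbations which increase the weight, the sufficient condition in Remark \ref{scale} is also necessary.

\begin{theorem}\label{T3}
Let $\mu$ satisfy \eqref{rv}, and let $\hmu$ be any weight with $\hmu\ge\mu$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\hat\sigma_N\to\sigma$ weakly.
\item[(b)] $\Lambda_N(\mu,\hmu)=o(N)$.
\item[(c)] For every $\varepsilon>0$, only $o(N)$ of the numbers $\theta_1,\ldots,\theta_N$ exceed $\varepsilon N$.
\end{enumerate}
\end{theorem}

It follows that for $\lambda>0$ the growth condition \eqref{phi} is optimal for each individual weight.

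\begin{corollary}\label{C2}
Let $\mu$ satisfy \eqref{rv} with $\lambda>0$. Let $\psi\ge0$ be non-decreasing on $[0,\infty)$, and suppose that $d\hmu=e^{\psi(|x|)}d\mu$ has finite moments. Then $\hat\sigma_N\to\sigma$ weakly if and only if $\psi(c_N)=o(N)$.
\end{corollary}

\begin{remark}
For $c_n=n^\lambda$ with $\lambda>0$, \eqref{phi} means $\phi(r)=o(r^{1/\lambda})$. So $p^2$ in Theorem A may be replaced by $|F|^2$ for any nonzero entire $F$ of at most order $1/\lambda$ and minimal type; a zero at the origin is absorbed in $p$. If $F$ is even with non-negative Taylor coefficients, $F(0)=1$, and $F^2d\mu$ is a weight, Corollary \ref{C2} shows that this restriction is necessary. The rate \eqref{rate} is attained (see Remark \ref{ratesharp}). We make no claim of necessity for perturbations which decrease the weight.
\end{remark}

\section{Comparison of the densities}

Let $\mu,\hmu$ be as in Theorem \ref{T1}. Diagonalizing the two moment matrices simultaneously, we get real polynomials $e_1,\ldots,e_N\in\cH_N$ such that
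\begin{equation}\label{double}
\int e_je_k\,d\mu=\delta_{jk},\qquad\int e_je_k\,d\hmu=e^{\theta_j}\delta_{jk}.
\end{equation}
Such doubly orthogonal systems are a classical device, going back to Bergman [Be]. The polynomials $\hat e_j=e^{-\theta_j/2}e_j$ are orthonormal for $\hmu$.

\begin{lemma}\label{minmax}
If $\|q\|_{\hmu}^2\le e^B\|q\|_\mu^2$ on a subspace of $\cH_N$ of codimension at most $r$, then at most $r$ of the $\theta_j$ exceed $B$. If $\|q\|_{\hmu}^2\ge e^A\|q\|_\mu^2$ on such a subspace, then at most $r$ of them are less than $A$. If both hold and $A\le B$, then
\[
\Lambda_N\le1+2r+\frac{B-A}{2\pi}.
\]
\end{lemma}

\begin{proof}
The span of the $e_j$ with $\theta_j>B$ meets the first subspace only in $0$, so its dimension is at most $r$. The second assertion is symmetric, and the third follows from Remark \ref{union}.
\end{proof}

Fix $z$ with $y=\im z>0$; the lower half-plane is reached by conjugation. By \eqref{rho},
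\begin{equation}\label{dj}
G_N^{\hmu}(z)-G_N^\mu(z)=\sum_{j=1}^Nd_j,\qquad
d_j=\int\frac{\hat e_j^{\,2}\,d\hmu}{x-z}-\int\frac{e_j^2\,d\mu}{x-z}.
\end{equation}
The next lemma is the main step. It uses the fact that division by $x-z$ leaves $\cH_N$ invariant up to rank one. This is a form of the Christoffel--Darboux formula, which also lies behind the variance bounds in [PS], [BD] and [Ha].

\begin{lemma}\label{key}
Let $\kappa(t)=1/\cosh(t/2)$. For every real $s$,
\begin{equation}\label{keyeq}
\sum_{j=1}^N\kappa(\theta_j-s)\,|d_j|\le\frac1y.
\end{equation}
\end{lemma}

\begin{proof}
Define $\omega_j\in(0,\pi/2)$ by $\tan\omega_j=e^{(\theta_j-s)/2}$, so that $\sin2\omega_j=\kappa(\theta_j-s)$. In $L^2(\mu)\oplus L^2(\hmu)$ the $2N$ vectors
\[
v_j=(e_j\cos\omega_j,\ \hat e_j\sin\omega_j),\qquad
w_j=(-e_j\sin\omega_j,\ \hat e_j\cos\omega_j)
\]
are orthonormal. Since $v_j=\cos\omega_j\,(e_j,e^{-s/2}e_j)$, the $v_j$ span the space
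\[
\mathcal V=\{(q,e^{-s/2}q):q\in\cH_N\}.
\]
Let $f(x)=1/(x-z)$ act by multiplication on both components, and consider the matrix $X_{jk}=\langle fv_k,w_j\rangle$.

If $q\in\cH_N$ and $q(z)=0$, then $fq\in\cH_N$. So $f$ maps a hyperplane of $\mathcal V$ into $\mathcal V$, which is orthogonal to every $w_j$. Hence $X$ has rank at most one.

Subtracting a constant from $f$ does not change $X$, and
\[
\Big|f(x)-\frac{i}{2y}\Big|=\frac1{2y},\qquad x\in\R.
\]
Hence the operator norm satisfies $\|X\|\le1/(2y)$. Writing $X_{jk}=\zeta_j\eta_k$, we get from the Cauchy--Schwarz inequality
\[
\sum_j|X_{jj}|\le\Big(\sum_j|\zeta_j|^2\Big)^{1/2}\Big(\sum_j|\eta_j|^2\Big)^{1/2}=\|X\|\le\frac1{2y}.
\]
Finally $X_{jj}=d_j\sin\omega_j\cos\omega_j=\frac12\kappa(\theta_j-s)d_j$.
\end{proof}

Now we prove Theorem \ref{T1} in three steps.

\medskip\noindent{\bf Step 1.} \emph{The inequality \eqref{main}.}
Differentiation shows that $\int_t^\infty\kappa=2\arcsin\kappa(t)$ for $t\ge0$. Since $\arcsin v\le\pi v/2$ on $[0,1]$, it follows that
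\begin{equation}\label{kap}
\int_\R\kappa=2\pi,\qquad\frac1{2\pi}\int_t^\infty\kappa\le\frac12\kappa(t)\quad(t\ge0).
\end{equation}
Cut the list $\theta_1\le\cdots\le\theta_N$ into blocks at every gap larger than $2\pi$. For a block with extreme values $A\le B$ put
\[
d\nu(s)=\frac12(d\delta_A+d\delta_B)(s)+\frac1{2\pi}\chi_{[A,B]}(s)\,ds.
\]
For $A\le\theta\le B$, \eqref{kap} with $t=\theta-A$ and $t=B-\theta$ gives $\int\kappa(\theta-s)\,d\nu(s)\ge1$. Integrating \eqref{keyeq} against $\nu$, we obtain
\[
y\sum_{A\le\theta_j\le B}|d_j|\le\nu(\R)=1+\frac{B-A}{2\pi}.
\]
The right sides, summed over the blocks, give exactly $\Lambda_N$. By \eqref{dj} this proves \eqref{main}.

\medskip\noindent{\bf Step 2.} \emph{The inequality \eqref{test}.}
This is a standard argument of Helffer--Sj\"ostrand type. Let $D=G_N^{\hmu}-G_N^\mu$ and $I(y)=\int g(x)D(x+iy)\,dx$ for $y>0$. As $D$ is analytic, integration by parts gives
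\[
I'(y)=-i\int g'(x)D(x+iy)\,dx,\qquad I''(y)=-\int g''(x)D(x+iy)\,dx.
\]
For $0<\varepsilon<Y$ we have
\[
I(\varepsilon)=I(Y)-(Y-\varepsilon)I'(Y)+\int_\varepsilon^Y(y-\varepsilon)I''(y)\,dy,
\]
so \eqref{main} yields $|I(\varepsilon)|\le\Lambda_N(Y^{-1}\|g\|_1+\|g'\|_1+Y\|g''\|_1)$. By Stieltjes inversion, $\im I(\varepsilon)\to\pi\int g\,d(\rho_N^{\hmu}-\rho_N^\mu)$ as $\varepsilon\to0$. Minimizing over $Y$ gives \eqref{test}.

\medskip\noindent{\bf Step 3.} \emph{The constants.}
Let $\mu$ be carried by $[-1-\varepsilon,-1]$ and $\hmu$ by $[1,1+\varepsilon]$. Then $D(i)\to N$ as $\varepsilon\to0$, while $\Lambda_N\le N$. So no factor less than $1$ is possible.

Next let $d\mu=(1-x^2)^{-1/2}dx$ on $(-1,1)$ and $d\hmu=h\,d\mu$, where $\log h=\ell\chi_{(0,1)}$ and $\ell>0$. All $\theta_j$ lie in $[0,\ell]$. By Szeg\H{o}'s theorem ([Sz], Theorem 12.1.2), $\hat p_N/p_N$ converges locally uniformly off $[-1,1]$ to a zero-free analytic function $W$, and $v=-2\log|W|$ is the bounded harmonic function on $\overline{\mathbb{C}}\setminus[-1,1]$ with boundary values $\log h$.

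The function $v(z)-\ell(1-\pi^{-1}\arg z)$ is bounded and harmonic in the upper half of the unit disc and vanishes on $(-1,1)\setminus\{0\}$. By reflection it extends harmonically to a neighbourhood of $0$. Therefore
\[
y\,|W'(iy)/W(iy)|=\frac y2|\nabla v(iy)|\longrightarrow\frac{\ell}{2\pi}\qquad(y\to0).
\]
Applying \eqref{zeros} to both weights, we get $\sup_{N,y}y|D(iy)|\ge\ell/(2\pi)-2$. If \eqref{main} held with a constant $C>2\pi$ in \eqref{Lam}, this supremum would be at most $1+\ell/C$, which is impossible for large $\ell$. Theorem \ref{T1} is proved. \qed

\begin{proof}[Proof of Corollary \ref{C1}]
By \eqref{double}, $\sum_je^{\theta_j}=\int K_N(x,x)\,d\hmu$, so all $\theta_j\le t$. Let $E=\{h<e^{-t}\}$. The form $\int_E|q|^2d\mu$ on $(\cH_N,\|\cdot\|_\mu)$ is non-negative and has trace $\rho_N^\mu(E)$. So at most $2\rho_N^\mu(E)$ of its eigenvalues exceed $1/2$. On the span of the other eigenvectors,
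\[
\|q\|_{\hmu}^2\ge e^{-t}\int_{\R\setminus E}|q|^2d\mu\ge\tfrac12e^{-t}\|q\|_\mu^2.
\]
By Lemma \ref{minmax}, at most $2\rho_N^\mu(E)$ of the $\theta_j$ lie outside $[-t-\log2,t]$, and Remark \ref{union} gives \eqref{ET}. For the last assertion take $t=\varepsilon N$ with $\varepsilon$ arbitrarily small, and use Remark \ref{scale}.
\end{proof}

We shall also need an approximate form of the dimension count used in [LWY], Lemma 4.1. For a subspace $\mathcal E\subset L^2(\mu)$ with orthonormal basis $f_1,\ldots,f_N$, write $d\rho_{\mathcal E}=\sum_j|f_j|^2d\mu$. This measure does not depend on the basis.

\begin{lemma}\label{angles}
Let $\mathcal E,\mathcal E'\subset L^2(\mu)$ have dimension $N$. If $\operatorname{dist}(f,\mathcal E)\le\varepsilon\|f\|_\mu$ for all $f$ in a subspace of $\mathcal E'$ of codimension at most $r$, then
\[
\|\rho_{\mathcal E}-\rho_{\mathcal E'}\|_{TV}\le2r+2N\varepsilon.
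\]
\end{lemma}

\begin{proof}
The singular value decomposition of the orthogonal projection $\mathcal E'\to\mathcal E$ gives orthonormal bases $(f_j')$ and $(f_j)$ such that $f_j'$ is projected to $f_j\cos t_j$, with $0\le t_j\le\pi/2$. As in Lemma \ref{minmax}, $\sin t_j>\varepsilon$ for at most $r$ indices. It remains to sum the inequalities
\[
\int\big||f_j|^2-|f_j'|^2\big|\,d\mu\le\|f_j-f_j'\|_\mu\|f_j+f_j'\|_\mu=2\sin t_j.\qedhere
\]
\end{proof}

\section{Estimation of the norms}

From now on $\mu$ satisfies \eqref{rv}. The letter $C$ denotes constants which may change from line to line, but do not depend on the indices $j,n,N$ or on the polynomial $q$. We use two standard properties of regular variation ([BGT], Chapter 1):
\begin{equation}\label{potter}
\frac{c_{\lfloor tn\rfloor}}{c_n}\to t^\lambda\quad(t>0),\qquad
\frac{c_n}{c_j}\le C\Big(\frac nj\Big)^{\lambda+1}\quad(1\le j\le n).
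\end{equation}
By \eqref{rec} and \eqref{rv}, as in [LWY], Lemma 4.2, the weight $\nu=\mu$ satisfies
\begin{equation}\label{mult}
\|xq\|_\nu\le Cc_n\|q\|_\nu,\qquad q\in\cH_n,\ n\ge1.
\end{equation}
This alone implies a restricted range inequality of the type familiar for Freud weights (see [SaT]).

\begin{lemma}\label{tail}
Let $\nu$ be a weight satisfying \eqref{mult}. For every sufficiently large constant $R\ge1$,
\begin{equation}\label{power}
\|x^nq\|_\nu\le(Rc_n/e)^n\|q\|_\nu,\qquad q\in\cH_{2n},\ n\ge1.
\end{equation}
If moreover $\psi\ge0$ is non-decreasing and $\psi(Rc_n)=o(n)$, then for all large $N$
\begin{equation}\label{taileq}
\int_{|x|>Rc_N}|q|^2e^{\psi(|x|)}d\nu\le e^{-N}\|q\|_\nu^2,\qquad q\in\cH_{2N}.
\end{equation}
\end{lemma}

\begin{proof}
Iterating \eqref{mult} gives $\|x^nq\|_\nu\le(Cc_{3n})^n\|q\|_\nu$, and \eqref{power} follows from \eqref{potter}. Hence, for $q\in\cH_{2N}$ and $n\ge N$,
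\[
\int_{|x|>Rc_n}|q|^2d\nu\le e^{-2n}\|q\|_\nu^2.
\]
Taking $q=1$ and $n\to\infty$, we see that the sets $\{Rc_n<|x|\le Rc_{n+1}\}$, $n\ge N$, cover $\{|x|>Rc_N\}$ up to a $\nu$-null set, even if $c_n$ is bounded. For large $N$ we have $\psi(Rc_{n+1})\le n/2$ for all $n\ge N$. Summing over these sets gives \eqref{taileq}, because $\sum_{n\ge N}e^{-3n/2}\le e^{-N}$.
\end{proof}

\begin{lemma}\label{disc}
For every $R>0$ there is $C$ such that
\[
\max_{|z|\le Rc_N}|q(z)|\le e^{CN}\|q\|_\mu,\qquad q\in\cH_{2N}.
\]
\end{lemma}

\begin{proof}
Let $|z|\le Rc_N$ and $m_j=\max\{|p_j(z)|,|p_{j-1}(z)|\}$. Since $a_j\ge c_j/C$, \eqref{rec} and \eqref{potter} give $m_j\le C(2N/j)^{\lambda+1}m_{j-1}$ for $1\le j\le2N$. As $\prod_{j\le2N}(2N/j)\le e^{2N}$, we get $m_j\le e^{CN}$. Now expand $q$ in the $p_j$ and apply the Cauchy--Schwarz inequality.
\end{proof}

The last lemma separates the zeros of $F$ by a classical argument of function theory.

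\begin{lemma}\label{factor}
Let $F$ satisfy \eqref{Fu}, let $T>0$ and put $\Phi=\phi(6T)$. Then $F=SU$, where $S$ is a polynomial of degree at most $\Phi$ with $|S(z)|\ge1$ for $|z|\ge3T$, and $U$ is entire with
\[
\log|U(z)|\le\max\{\Phi,\phi(|z|)\}\quad(z\in\mathbb{C}),\qquad
\log|U(z)|\ge-5\Phi\quad(|z|\le T).
\]
\end{lemma}

\begin{proof}
Let $z_1,\ldots,z_d$ be the zeros of $F$ in $|z|\le2T$, with multiplicity. Jensen's formula on $|z|=6T$ gives $d\log3\le\Phi$. Put $S(z)=T^{-d}\prod_j(z-z_j)$ and $U=F/S$. For $|z|\ge3T$ we have $|S|\ge1$ and so $|U|\le|F|$. The maximum principle then gives the upper bound everywhere.

The function $\Phi-\log|U|$ is harmonic and non-negative in $|z|<2T$, and its value at $0$ is at most $\Phi+d\log2\le2\Phi$. By Harnack's inequality it is at most $6\Phi$ in $|z|\le T$.
\end{proof}

\section{Proofs of Theorems 1.3 and 1.4}

Throughout this section $N$ is sufficiently large, $R$ is a constant given by Lemma \ref{tail} for $\mu$, and $T=Rc_N$. By \eqref{taileq},
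\begin{equation}\label{half}
\int_{[-T,T]}|q|^2d\mu\ge\tfrac12\|q\|_\mu^2,\qquad q\in\cH_{2N}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $R_0=6R$ and $\Phi=\phi(R_0c_N)$, so that $1\le\Phi=o(N)$. Factor $F=SU$ by Lemma \ref{factor}, and write
\[
d\hmu=|Q|^2w\,d\mu,\qquad Q=pS,\qquad w=|U|^2u.
\]
Then $\deg Q=O(\Phi)$, so $qQ\in\cH_{2N}$ for $q\in\cH_N$. Moreover $e^{-11\Phi}\le w\le e^{3\Phi}$ on $[-T,T]$, and $w(x)\le e^{3\Phi+3\phi(|x|)}$ on $\R$. From \eqref{half} and \eqref{taileq} with $\psi=3\phi$ we obtain
\begin{equation}\label{comp}
\tfrac12e^{-11\Phi}\|qQ\|_\mu^2\le\|q\|_{\hmu}^2\le2e^{3\Phi}\|qQ\|_\mu^2,\qquad q\in\cH_N.
\end{equation}
Thus every nonzero polynomial has finite positive norm in $L^2(\hmu)$, and $\hmu$ is a weight.

Fix $k\ge0$. Since $c_n\le Cn^{\lambda+1}$, we may also use \eqref{taileq} with $\psi(r)=3\phi(r)+k\log(1+r/c_1)$. Together with \eqref{comp} it gives
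\begin{equation}\label{hattail}
\int_{|x|>T}\Big|\frac x{c_N}\Big|^k|q|^2d\hmu
\le e^{3\Phi-N}\|qQ\|_\mu^2\le e^{-N/2}\|q\|_{\hmu}^2,\qquad q\in\cH_N.
\end{equation}
The same holds with $\mu$ in place of $\hmu$, which is the case $p=F=u=1$.

\medskip
(1) Let $d\nu=|Q|^2d\mu$. By \eqref{comp} and Lemma \ref{minmax}, $\Lambda_N(\nu,\hmu)=O(\Phi)$. The space $Q\cH_N$ has the subspace $Q\cH_{N-\deg Q}$ in common with $\cH_N$. So Lemma \ref{angles} with $\varepsilon=0$ gives
\[
\|\rho_N^\nu-\rho_N^\mu\|_{TV}\le2\deg Q=O(\Phi).
\]
Choose a compactly supported $C^2$ function $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. The function $g(x)=(x/c_N)^k\chi(x/T)$ is a dilate of a fixed function. Hence the last two estimates and \eqref{test} yield
\[
\int g\,d\rho_N^{\hmu}-\int g\,d\rho_N^\mu=O(\Phi).
\]
By \eqref{hattail}, summed over an orthonormal basis, replacing $g$ by $(x/c_N)^k$ changes each integral by at most $Ne^{-N/2}$. Dividing by $N$ we get \eqref{rate}. Theorem A now gives convergence of the moments. Weak convergence follows because $\sigma$ has compact support.

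\medskip
(2) Let $u=1$ and $m=\lceil6\Phi+\log(2N)\rceil$. Let $V$ be the sum of the Taylor terms of $U$ of degree less than $m$. Since $|U|\le e^\Phi$ for $|z|\le6T$, Cauchy's estimates give
\[
|U-V|\le2e^\Phi6^{-m}\le e^{-5\Phi}/N\le|U|/N\qquad\text{on }[-T,T].
\]
Put $r=m+\deg Q=o(N)$. For $q\in\cH_{N-r}$ let $f=qpF=qQU$ and $f_0=qQV\in\cH_N$. On $[-T,T]$ we have $|f-f_0|\le|f|/N$, whence $\|f_0\|_\mu^2\le8\|f\|_\mu^2$ by \eqref{half}. By \eqref{hattail} and \eqref{taileq}, the parts of $f$ and $f_0$ outside $[-T,T]$ have norms at most $Ce^{-N/4}\|f\|_\mu$. Therefore $\|f-f_0\|_\mu\le2\|f\|_\mu/N$.

Lemma \ref{angles} with $\mathcal E=\cH_N$ and $\mathcal E'=pF\cH_N$ now gives
\[
\|\rho_N^{\hmu}-\rho_N^\mu\|_{TV}\le2r+4=O(\Phi+\log N).
\]

\medskip
(3) Let $c_N\to\infty$, and let $\check\mu$ be a finite positive measure equal to $\hmu$ outside $J=[-A,A]$, where $A>0$. On $|z|=3T$ we have $|Q|\ge|p|\ge1/C$. So the maximum principle, Lemma \ref{disc} applied to $qQ$, and \eqref{comp} give a constant $C_0>0$ with
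\[
\max_{|z|\le c_N}|q(z)|\le e^{C_0N}\|q\|_{\hmu},\qquad q\in\cH_N.
\]
Put $r_N=\lceil(C_0+1)N/\log(c_N/A)\rceil=o(N)$. If $q\in\cH_N$ is divisible by $x^{r_N}$, Schwarz's lemma gives $\max_J|q|\le e^{-N}\|q\|_{\hmu}$. For such $q$,
\begin{equation}\label{check}
\tfrac12\|q\|_{\hmu}^2\le\int_{\R\setminus J}|q|^2d\hmu\le\|q\|_{\check\mu}^2\le2\|q\|_{\hmu}^2.
\end{equation}
These spaces have unbounded dimension, so $\check\mu$ has infinite support and is a weight. By Lemma \ref{minmax}, $\Lambda_N(\hmu,\check\mu)\le2+2r_N=o(N)$. Hence the scaled densities $\check\sigma_N$ of $\check\mu$ tend weakly to $\sigma$.

It remains to bound their moments. By \eqref{hattail} with $k=2$, $\hmu$ satisfies \eqref{mult}, and so \eqref{power} with some constant $\hat R$. Let $q\in\cH_N$ be arbitrary and put $f=x^Nq$. As $r_{2N}\le N$, \eqref{check} with $2N$ in place of $N$ applies to $f$. Thus
\[
\tfrac12\|f\|_{\hmu}^2\le\int_{\R\setminus J}|q|\,|x^Nf|\,d\hmu
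\le\|q\|_{\check\mu}\,(\hat Rc_N)^N\|f\|_{\hmu},
\]
and consequently $\|f\|_{\check\mu}^2\le2\|f\|_{\hmu}^2\le8(\hat Rc_N)^{2N}\|q\|_{\check\mu}^2$. Summing over an orthonormal basis, we get $\int x^{2N}d\check\sigma_N\le8\hat R^{2N}$. By H\"older's inequality each fixed absolute moment of $\check\sigma_N$ is bounded in $N$. So weak convergence implies convergence of the moments.
\end{proof}

\begin{remark}\label{ratesharp}
Take $d\mu=e^{-x^2}dx$, $c_n=\sqrt n$, $p=F=1$ and $u=e^{-|x|^\alpha}$ with $0<\alpha<2$, so that we may use $\phi(r)=1+r^\alpha$. Substitute $x_j\to tx_j$ in the integral defining $Z_N$ and differentiate at $t=1$. This gives
\[
\int2x^2\,d\rho_N^\mu=N^2=\int(2x^2+\alpha|x|^\alpha)\,d\rho_N^{\hmu}.
\]
Hence $M_2^{(N)}-\hat M_2^{(N)}=\frac\alpha2N^{\alpha/2-1}\int|x|^\alpha d\hat\sigma_N$, and the integral has a positive limit. This is exactly the order in \eqref{rate}.
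\end{remark}

\begin{proof}[Proof of Theorem \ref{T3}]
Since $\hmu\ge\mu$, all $\theta_j\ge0$. So (c) implies (b) by Remark \ref{union}, and (b) implies (a) by Remark \ref{scale}. Assume (a). This gives no control of the moments of $\hat\sigma_N$, so we first replace $\hmu$ by a measure with bounded support.

\medskip\noindent{\bf Step 1.} \emph{Truncation.}
Enlarge $R$ so that $\operatorname{supp}\sigma\subset(-2^{-\lambda}R,2^{-\lambda}R)$. Let $\gamma$ be the Gauss quadrature measure of $\hmu$ with $2N$ nodes. By (a) and Remarks \ref{scale} and \ref{gauss}, the nodes divided by $c_{2N}$ have limiting distribution $\sigma$. So only $r=o(N)$ nodes, say $x_1,\ldots,x_r$, lie outside $[-2T,2T]$.

Let $\tau$ be the restriction of $\gamma$ to $[-2T,2T]$. It depends on $N$, has more than $N$ atoms, and satisfies $\tau(\R)\le\hmu(\R)$. With $P(x)=\prod_{j=1}^r(1-x/x_j)$ we have
\begin{equation}\label{agree}
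\|q\|_\tau=\|q\|_{\hmu}\qquad\text{for all }q\in\cH_{2N}\text{ divisible by }P.
\end{equation}
Now $|P|\le2^r$ on $[-2T,2T]$ and $|P|\ge2^{-r}$ on $[-T,T]$. So for $q\in\cH_N$, by \eqref{half},
\[
4^r\|q\|_\tau^2\ge\|qP\|_\tau^2=\|qP\|_{\hmu}^2\ge\|qP\|_\mu^2\ge\tfrac12\,4^{-r}\|q\|_\mu^2.
\]
Let $\vartheta_1,\ldots,\vartheta_N$ be the numbers $\theta_j$ of the pair $(\mu,\tau)$. We have shown that
\begin{equation}\label{lower}
\min_j\vartheta_j\ge-(4r+1)\log2=-o(N).
\end{equation}

By \eqref{agree} and Lemma \ref{minmax}, $\Lambda_n(\hmu,\tau)\le1+2r$ for $n\le N$. Fix $t\in(0,1]$ and let $n=\lfloor tN\rfloor$. By (a) and \eqref{test}, the images of $\rho_n^\tau/n$ under $x\mapsto x/c_n$ tend weakly to $\sigma$. Their supports are uniformly bounded, so their moments converge too. Comparing with Theorem A, we find
\begin{equation}\label{mom}
\int x^k\,d\rho_n^\tau-\int x^k\,d\rho_n^\mu=o(Nc_N^k),\qquad k=0,1,2.
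\end{equation}

\medskip\noindent{\bf Step 2.} \emph{The determinant.}
We bound products of recurrence coefficients by sums of their squares. A comparison of this kind is used for regular measures in [Si2].

Let $\alpha_j,\beta_j$ be the recurrence coefficients of $\tau$, and put $Y_n=\sum_{j=1}^n\log(\alpha_j^2/a_j^2)$ for $0\le n\le N$. Since $\alpha_j\le2T$, \eqref{potter} gives $\log(\alpha_j^2/a_j^2)\le C\log(eN/j)$. Hence
\begin{equation}\label{start}
Y_{\lfloor\delta N\rfloor}\le CN\int_0^\delta\log(e/x)\,dx,\qquad0<\delta\le1.
\end{equation}

Fix $0<s<t\le1$, and put $m=\lfloor sN\rfloor$, $n=\lfloor tN\rfloor$, $v=(t/s)^\lambda$ and $\xi=bc_m$. The recurrence formula gives
\[
\int(x-\xi)^2\,d(\rho_n^\tau-\rho_m^\tau)=\sum_{j=m}^{n-1}\big(\alpha_{j+1}^2+\alpha_j^2+(\beta_j-\xi)^2\big),
\]
and likewise for $\mu$. By \eqref{mom}, the bound $\alpha_n\le2T$ and \eqref{rv},
\begin{align*}
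2\sum_{j=m+1}^n\alpha_j^2&\le\sum_{j=m}^{n-1}\big(a_{j+1}^2+a_j^2+(b_j-\xi)^2\big)+o(Nc_N^2)\\
&\le(n-m)\,c_m^2\big(2a^2v^2+b^2(v-1)^2+o(1)\big).
\end{align*}
For $j>m$ we have $a_j^2\ge(a^2-o(1))c_m^2$. Using $\log x\le x-1$, we conclude that
\[
\limsup_{N\to\infty}\frac{Y_n-Y_m}{N}\le(t-s)\Big(v^2-1+\frac{b^2}{2a^2}(v-1)^2\Big).
\]
The last factor tends to $0$ as $t/s\to1$. Apply this to the intervals of finer and finer partitions of $[\delta,t]$, add \eqref{start}, and let $\delta\to0$. We get $\limsup_NY_{\lfloor tN\rfloor}/N\le0$ for each $t\in(0,1]$.

By \eqref{start} these functions of $t$ are uniformly bounded above, so Fatou's lemma gives
\[
\limsup_{N\to\infty}\frac1{N^2}\sum_{n=0}^{N-1}Y_n
=\limsup_{N\to\infty}\int_0^1\frac{Y_{\lfloor tN\rfloor}}N\,dt\le0.
\]
The determinant of $H_N^\mu$ is the product of the squared norms of the monic orthogonal polynomials, namely $\prod_{n=0}^{N-1}\big(\mu(\R)a_1^2\cdots a_n^2\big)$, and similarly for $\tau$. Therefore
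\begin{equation}\label{sum}
\sum_{j=1}^N\vartheta_j=\log\frac{\det H_N^\tau}{\det H_N^\mu}
=N\log\frac{\tau(\R)}{\mu(\R)}+\sum_{n=0}^{N-1}Y_n\le o(N^2).
\end{equation}

\medskip\noindent{\bf Step 3.} \emph{Conclusion.}
By \eqref{lower} and \eqref{sum}, $\sum_j|\vartheta_j|=o(N^2)$. So, for fixed $\varepsilon>0$, the inequality $\|q\|_\tau^2\le e^{\varepsilon N}\|q\|_\mu^2$ holds on a subspace of $\cH_N$ of codimension $o(N)$. The multiples of $P$ in this subspace still have codimension $o(N)$ in $\cH_N$, and for them $\|q\|_\tau=\|q\|_{\hmu}$ by \eqref{agree}. Lemma \ref{minmax} gives (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Since $\lambda>0$, for any $R_1,R_2>0$ there is an integer $m$ with $R_1c_N\le R_2c_{mN}$ for large $N$. So the relation $\psi(R_1c_N)=o(N)$ holds either for all $R_1>0$ or for none. Sufficiency now follows from Theorem \ref{T2} with $\phi=1+\psi$.

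Conversely, suppose that $\hat\sigma_N\to\sigma$. Choose $\delta>0$ with $\sigma(\{|x|>\delta\})>2\delta$, and let $E=\{|x|>\delta c_N\}$. By Theorem A, $\rho_N^\mu(E)\ge2\delta N$ for large $N$. The eigenvalues of the form $\int_E|q|^2d\mu$ on $(\cH_N,\|\cdot\|_\mu)$ lie in $[0,1]$ and have sum $\rho_N^\mu(E)$. Hence at least $\delta N$ of them are not less than $\delta$. On the span of the corresponding eigenvectors,
\[
\|q\|_{\hmu}^2\ge\delta\,e^{\psi(\delta c_N)}\|q\|_\mu^2.
\]
By Lemma \ref{minmax}, at least $\delta N$ of the $\theta_j$ are not less than $\psi(\delta c_N)+\log\delta$. Since $\hmu\ge\mu$, condition (c) of Theorem \ref{T3} holds. It forces $\psi(\delta c_N)=o(N)$, and so $\psi(c_N)=o(N)$.
\end{proof}

\begin{thebibliography}{LWY}

\bibitem[Be]{Be} S. Bergman, \emph{The Kernel Function and Conformal Mapping}, Amer. Math. Soc., 1950.

\bibitem[BGT]{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge Univ. Press, 1987.

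\bibitem[BD]{BD} J. Breuer and M. Duits, The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles, Adv. Math. 265 (2014), 441--484.

\bibitem[ET]{ET} P. Erd\H{o}s and P. Tur\'an, On interpolation. III, Ann. of Math. 41 (1940), 510--553.

\bibitem[FPQ]{FPQ} C. F\'eliz-S\'anchez, H. Pijeira-Cabrera and J. Quintero-Roba, Asymptotic for orthogonal polynomials with respect to a rational modification of a measure supported on the semi-axis, arXiv:2607.26229.

\bibitem[Ha]{Ha} A. Hardy, Polynomial ensembles and recurrence coefficients, Constr. Approx. 48 (2018), 137--162.

\bibitem[KV]{KV} A. B. J. Kuijlaars and W. Van Assche, The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients, J. Approx. Theory 99 (1999), 167--197.

\bibitem[LWY]{LWY} D.-Z. Liu, Z.-D. Wang and K.-H. Yan, Density of eigenvalues and its perturbation invariance in unitary ensembles of random matrices, arXiv:0810.5425.

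\bibitem[Lu]{Lu} D. S. Lubinsky, A new approach to universality limits involving orthogonal polynomials, Ann. of Math. 170 (2009), 915--939.

\bibitem[Me]{Me} M. L. Mehta, \emph{Random Matrices}, 3rd ed., Elsevier, 2004.

\bibitem[ND]{ND} P. G. Nevai and J. S. Dehesa, On asymptotic average properties of zeros of orthogonal polynomials, SIAM J. Math. Anal. 10 (1979), 1184--1192.

\bibitem[PS]{PS} L. Pastur and M. Shcherbina, \emph{Eigenvalue Distribution of Large Random Matrices}, Amer. Math. Soc., 2011.

\bibitem[SaT]{SaT} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem[Si1]{Si1} B. Simon, Weak convergence of CD kernels and applications, Duke Math. J. 146 (2009), 305--330.

\bibitem[Si2]{Si2} B. Simon, Regularity and the Ces\`aro--Nevai class, J. Approx. Theory 156 (2009), 142--153.

\bibitem[StT]{StT} H. Stahl and V. Totik, \emph{General Orthogonal Polynomials}, Cambridge Univ. Press, 1992.

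\bibitem[\'ST]{SwT} G. \'Swiderski and B. Trojan, Asymptotic zeros' distribution of orthogonal polynomials with unbounded recurrence coefficients, arXiv:2311.04853.

\bibitem[Sz]{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

\bibitem[Va]{Va} W. Van Assche, \emph{Asymptotics for Orthogonal Polynomials}, Lecture Notes in Math. 1265, Springer, 1987.

\bibitem[WY]{WY} Z.-D. Wang and K.-H. Yan, The level densities of random matrix unitary ensembles and their perturbation invariability, arXiv:math-ph/0503022.

\end{thebibliography}

\end{document}
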